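# A Separation Principle for Optimal Gradient Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Filter-based optimizers such as SGDF choose their gradient estimate by minimizing mean-squared error (MSE), expecting that a better estimate makes a better optimizer. We ask what happens when this minimization is exact. With the two inputs of SGDF, the current gradient and a moving average, the worst-case convex error is at least of order $T^{-1/3}$, which is slower than tuned SGD. With full memory, estimation and optimization separate. Gradient descent and Nesterov's method, run with their noise-free parameters on a Wiener or Bayes estimate of the gradient, attain the minimax stochastic rates for non-convex, convex and strongly convex objectives. The convex noise term is $\sigma D/\sqrt T$, and no algorithm can improve its constant. The convex rates need only two running sums as memory. This leads to a filter with no hyperparameters that is computed from samples alone. It reduces the noise accumulation of Nesterov's method from the trace of the noise covariance to its largest eigenvalue, which is optimal and is impossible for element-wise methods.

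## 1. Introduction

A stochastic optimizer must estimate the gradient and decide how to move. Classical theory couples these tasks through the learning rate. Steps that are best without noise must be shortened according to the noise level and the horizon [10, 11, 14]. Otherwise gradient descent stalls at a noise floor and Nesterov's method accumulates error.

Another line of work treats the first task as signal processing [3, 7, 20]. Yao et al. [24] describe a bias-variance dilemma for momentum and propose SGDF, which fuses momentum with the current gradient using a gain derived from the minimum-MSE principle. Their convergence analysis does not use the optimality of this gain, and it relies on a decaying learning rate. It therefore leaves the motivating principle untested: *if the filter really minimized the MSE, how good would the optimizer be?*

The answer is not evident. A minimum-MSE estimate is biased, and its errors determine where later gradients are observed. In control theory, the classical theorem that allows a filter and a controller to be designed separately assumes linear dynamics and Gaussian noise [21]. We prove a separation principle for optimization, in the minimax sense, that assumes neither.

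Our contributions are the following:

- We show that the bias of a full-memory optimal filter is square-summable in every direction. We also show that the two inputs of SGDF are insufficient, even with exact gains (Sec. 2).
- We prove that noise-free methods driven by an optimal filter attain the minimax stochastic rates, including acceleration and the sharp convex constant (Secs. 3.2 and 4.1). The closest earlier guarantee is an unaccelerated $O(1/T)$ rate for strongly convex objectives [3].
- We give a filter that needs no knowledge of the problem's distribution, and we determine the cost of lacking this knowledge up to absolute constants (Secs. 3.3 and 4.1).
- We extend the principle to constraints and to noise of infinite variance (Sec. 4.2).

## 2. The Optimal Filtering Problem

### 2.1 Hosts and Filters

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. For random vectors, $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\mathbb E|X|^2$. The proofs for this section are in Appendix A.

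**Definition 2.1 (Host).** Given a deterministic start $\theta_{-1}=\theta_0$ and gradient estimates $\hat g_t$, the host method is
$$y_t=\theta_{t-1}+\beta_t(\theta_{t-1}-\theta_{t-2}),\qquad \theta_t=y_t-\alpha\hat g_t .$$
We use three standard cases [17]:

- GD: $\beta_t=0$, with weights $a_t=\alpha$.
- NAG: $\beta_t=(t-2)_+/(t+1)$, with weights $a_t=\alpha(t+1)/2$.
- NAG-SC, for $\mu$-strongly convex objectives: $\beta_t=(1-q)/(1+q)$, where $q=\sqrt{\alpha\mu}$.

**Assumption 2.2.** The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, and the learning rate is a constant $0<\alpha\le1/L$. The objective may be fixed or drawn from any prior with $\Delta=\mathbb E[f(\theta_0)-f^*]<\infty$, where $f^*=\inf f$. Step $t$ observes $g_t=\nabla_t+\xi_t$, where $\nabla_t=\nabla f(y_t)$ and
$$\mathbb E[\xi_t\mid\mathcal G_{t-1}]=0,\qquad \|\xi_t\|\le\sigma,\qquad \mathcal G_t=\sigma(f,g_1,\dots,g_t).$$
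In convex statements, $f$ has a measurably chosen minimizer $\theta^*$ with $D=\|\theta_0-\theta^*\|<\infty$. We write $\delta_t=\mathbb E[f(\theta_t)-f^*]$.

**Definition 2.3 (Optimal filter).** Let $H_t$ be a closed linear space of square-integrable, $\mathcal G_t$-measurable random vectors that contains $g_t$. The optimal filter is
$$\hat g_t=\arg\min_{h\in H_t}\ \mathbb E|h-\nabla f(y_t)|^2 .$$
It has *full memory* if $H_{t-1}\subseteq H_t$ for all $t$, where $H_0=\{0\}$.

One full-memory example is the Wiener filter $\sum_{s\le t}w_{t,s}g_s$, with deterministic scalar, element-wise or matrix gains. Another is the Bayes filter $\mathbb E[\nabla_t\mid g_1,\dots,g_t]$. Both depend on the distribution of the problem, and both minimize only the current estimation error.

We call the inputs of a linear filter its *taps*. For GD and NAG, a filter *has the three taps* if $H_t$ contains
$$g_t,\qquad P_{t-1}=\sum_{s<t}a_sg_s,\qquad Q_{t-1}=\sum_{s<t}a_s\hat g_s .$$
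Every full-memory filter has them. The smallest such filter has three scalar gains per step.

### 2.2 Bias and Variance

Let $e_t=\nabla_t-\hat g_t$ be the estimation error, and let $S_T^2=\sum_{t\le T}a_t^2$.

**Lemma 2.4.** *Let $U$ be a square-integrable vector determined by $f$.*

1. *Every optimal filter satisfies $e_t\perp H_t$ and $\|g_t-\hat g_t\|\le\sigma$.*
2. *With the three taps, $\sum_{t\le T}a_t\langle e_t,U\rangle\le\sigma S_T\|U\|$.*
3. *With full memory, $\langle e_t,U\rangle^2\le\sigma^2(R_{t-1}-R_t)$, where $R_t=\min_{h\in H_t}\|U-h\|^2$. In particular,*
$$\sum_{t\ge1}\langle e_t,U\rangle^2\le\sigma^2\|U\|^2 .$$

Take $U$ to be a constant unit vector in part 3. Then the squared biases in that direction, summed over the whole run, are at most the variance bound for one sample. This holds however fast the parameters move.

SGDF starts from a uniform average of past gradients and replaces it by the moving average $m_t=\omega m_{t-1}+(1-\omega)g_t$, with $m_0=0$. A filter that has only this memory loses a polynomial factor.

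**Theorem 2.5 (Two taps are insufficient).** *Let $\omega\in[0,1)$, $L,D,\sigma>0$ and $T\ge2(1-\omega)\sigma^2/(LD)^2$. Let $H_t$ consist of all combinations of $g_t$ and $m_t$ with deterministic gains, either scalar or element-wise. There is a fixed convex problem on $\mathbb R^2$ on which GD with the optimal filter has, for every $\alpha\le1/L$,*
$$\delta_T\ge\frac17\left(\frac{(1-\omega)L\sigma^2D^4}{T}\right)^{1/3}.$$

Exact gains alone therefore do not guarantee the rate of SGD. We next show that exact gains with the right memory do.

## 3. Method

### 3.1 General Introduction

In the noise-free analysis of a host, an inexact gradient adds an error of the form
$$\langle e_t,z_t-\theta^*\rangle=\langle e_t,z_t-\theta_0\rangle+\langle e_t,\theta_0-\theta^*\rangle, \tag{1}$$
where $z_t$ is an affine combination of iterates.

For raw gradients the second term vanishes, and the first produces the noise floor. For an optimal filter with enough memory, the first term vanishes because $z_t-\theta_0\in H_t$. The second term is a bias, which Lemma 2.4 bounds independently of the learning rate. The tap $Q_{t-1}$ removes the first term, and $P_{t-1}-Q_{t-1}$ controls the second.

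### 3.2 Convex and Non-convex Convergence Analysis

The following bounds hold for all $T\ge1$ along a single run. The host uses none of $\sigma$, $D$, $\Delta$ or $T$. Proofs are in Appendices B and C.

**Theorem 3.1 (Convex optimization).** *Let $f$ be convex.*

*(a) For every full-memory optimal filter and every nondecreasing schedule with $0\le\beta_t\le(t-2)_+/(t+1)$,*
$$\delta_T\le\frac{D^2}{2\alpha T}+\frac{\sigma D}{\sqrt T}.$$

*(b) For every optimal filter with the three taps, GD satisfies the same bound, and NAG satisfies*
$$\delta_T\le\frac{2D^2}{\alpha(T+1)^2}+\frac{2\sigma D}{\sqrt T}.$$

NAG with full memory satisfies both bounds. It is thus accelerated and has the asymptotic constant $1$, which Theorem 4.1 shows to be optimal.

**Theorem 3.2 (Strongly convex optimization).** *Let $f$ be $\mu$-strongly convex. For every full-memory optimal filter, NAG-SC satisfies*
$$\delta_T\le\max\left\{6\Delta\,e^{-T\sqrt{\alpha\mu}/2},\ \frac{24\sigma^2}{\mu T}\right\}.$$

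**Theorem 3.3 (Non-convex optimization).** *For every optimal filter, GD satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\theta_t)|^2\le\frac{2\Delta}{\alpha T}+\sigma\sqrt{\frac{2\Delta}{\alpha T}} .$$
*The last term also bounds the average MSE, $\frac1T\sum_{t\le T}\|e_t\|^2$.*

At $\alpha=1/L$, the NAG, NAG-SC and non-convex bounds have the known minimax orders [1, 16]. The classical methods that attain these orders adjust their steps to the noise or run in stages [10, 11, 14].

### 3.3 Filtering from Samples

The proofs use the optimal gains only through orthogonality, and a second sample can enforce orthogonality approximately. Suppose that each step provides two conditionally independent unbiased gradients $g_t,g_t'$ at $y_t$, such as two halves of a mini-batch. Suppose that each conditional covariance has trace at most $\sigma^2$ and largest eigenvalue at most $\lambda$.

> **Algorithm 1: Cross-projection filter** (host GD or NAG)
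>
> Initialize $P_0=Q_0=0$. For $t=1,2,\dots$:
> 1. Draw $g_t$ and $g_t'$ at $y_t$.
> 2. Let $\Pi_t$ be the orthogonal projector of $\mathbb R^d$ onto $\operatorname{span}\{g_t,P_{t-1},Q_{t-1}\}$.
> 3. Pass $\hat g_t=\Pi_tg_t'$ to the host.
> 4. Set $P_t=P_{t-1}+a_tg_t$ and $Q_t=Q_{t-1}+a_t\hat g_t$.

The filter stores two vectors, as SGDF does, and costs $O(d)$ operations per step. On noise-free data it returns the gradient unchanged.

**Theorem 3.4.** *Let $f$ be convex and use Algorithm 1. With $\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t$,*
$$\text{GD:}\qquad \mathbb E[f(\bar\theta_T)-f^*]\le\frac{D^2}{2\alpha T}+\frac{\sqrt2\,\sigma D}{\sqrt T}+3\alpha\lambda,$$
$$\text{NAG:}\qquad \delta_T\le\frac{2D^2}{\alpha(T+1)^2}+\frac{2\sqrt2\,\sigma D}{\sqrt T}+3\alpha\lambda T .$$

The proof is in Appendix D, and Table 1 compares the estimators. For isotropic noise, $\lambda=\sigma^2/d$, so the non-vanishing term falls by a factor of order $d$.

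**Table 1.** Convex error at $\alpha=1/L$ in excess of the noise-free bound, up to constants. The first and last GD entries refer to the averaged iterate.

| Estimator | GD | NAG |
|---|---|---|
| Raw gradient [14] | $\sigma^2/L$ | $T\sigma^2/L$ |
| Optimal, two taps of SGDF | $\Omega(T^{-1/3})$ | not studied |
| Optimal, three taps or full memory | $\sigma D/\sqrt T$ | $\sigma D/\sqrt T$ |
| Algorithm 1 | $\sigma D/\sqrt T+\lambda/L$ | $\sigma D/\sqrt T+T\lambda/L$ |

## 4. Optimality and Extensibility

### 4.1 Lower Bounds

Could a joint design of filter and host do better? To first order in the convex worst case, it cannot. The proofs for this section are in Appendix E.

**Theorem 4.1.** *Fix $L,D,\sigma,\eta>0$. For all large $T$ there are a dimension, a prior on convex $L$-smooth functions with $|\theta_0-\theta^*|=D$, and an unbiased oracle of variance at most $\sigma^2$ with the following property. Every randomized algorithm that knows the prior and makes $T$ queries has expected error at least $(1-\eta)\sigma D/\sqrt T$.*

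Next consider algorithms that are not told the distribution. Say that such an algorithm has *speed* $A$ if its expected error is at most $D^2/(2A)$ on every noise-free convex $L$-smooth problem. Algorithm 1 has speed $A=\alpha T$ with GD and $A=\alpha(T+1)^2/4$ with NAG. In both cases, Theorem 3.4 bounds its error by
$$\frac{D^2}{2A}+\frac{3\sigma D}{\sqrt T}+\frac{12\lambda A}{T}. \tag{2}$$

**Theorem 4.2.** *Consider randomized algorithms that use $2T$ gradient samples. Let $A\ge4/L$ and $\lambda>0$.*

*(a) Every algorithm of speed $A$ has expected error at least $\lambda A/(128T)$ on some one-dimensional convex problem with $D=0$ and noise variance at most $\lambda$.*

*(b) Suppose that a scalar algorithm of speed $A$ is run separately on each of $d$ coordinates. Its expected error is at least $\sigma^2A/(128T)$ on some convex problem with $D=0$ and noise parameters $\lambda$ and $\sigma^2=d\lambda$.*

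*(c) If $\sigma\le LD\sqrt{2T}$, then in each dimension $d$, every algorithm has expected error at least $\sigma D/(18\sqrt T)$ on some convex problem with noise covariance $\sigma^2I/d$.*

Thus both noise terms in (2) are necessary at the given speed. Part (b) shows that an element-wise design, such as that of SGDF, cannot replace the trace by the largest eigenvalue.

### 4.2 Extensibility of the Bayes Filter

**Proposition 4.3.** *Let $f$ be convex, and let $C\ni\theta_0$ be a fixed closed convex set. Let $\theta^*$ and $f^*$ refer to the minimum over $C$, with $|\theta_0-\theta^*|\le D$ almost surely and $\|\nabla f(\theta_0)\|<\infty$. Replace the variance bound by $\mathbb E|\xi_t|^p\le\sigma^p$ for some $p\in(1,2]$. Then NAG with the Bayes filter and $\theta_t=\operatorname{Proj}_C(y_t-\alpha\hat g_t)$ satisfies*
$$\delta_T\le\frac{2D^2}{\alpha(T+1)^2}+\frac{C_p\,\sigma D}{T^{1-1/p}},$$
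*where $C_p$ depends only on $p$.*

The host needs no clipping and does not use $p$.

## 5. Related Works

The closest result is due to Balles and Hennig [3, Theorem 1], whose gains resemble those of [19]. They apply exact minimum-MSE element-wise gains to the current gradient and obtain $O(1/T)$ on strongly convex objectives at step $1/L$. Theorem 3.3 rests on the same descent mechanism. That mechanism does not give the optimal convex rate, since the proof of Theorem 2.5 also applies to their method. Our convex and accelerated results come from the bias bounds of Lemma 2.4.

Kalman-filtered gradients appear in [20]. Casgrain [7] derives filtered dynamics in continuous time, with a rate expressed through the quadratic variation of an auxiliary martingale. Wu et al. [23] analyze posterior-mean descent for Gaussian processes, using batches of function values, with rates that depend on the dimension. For quasi-hyperbolic momentum with fixed parameters, the stationary loss on quadratics is proportional to $\alpha\sigma^2$ to first order, whatever the momentum [12].

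Several of our tools are borrowed. The orthogonality of filter residuals is the innovations idea [13], and charging bias to a decrease in uncertainty resembles information-ratio arguments [18]. The potentials for NAG and NAG-SC are standard [4, 17]. The three taps mirror Nemirovski's search directions in deterministic subspace optimization [15]. Confining the cost of an unknown distance to a low-dimensional subproblem is related to [8]. Theorem 4.1 combines the classical maximum construction [16], its randomized forms [9, 22] and Bernoulli masking [1]. Theorem 4.2(a) uses a rare-event argument of the kind found in [2, 6], and part (c) is a standard Gaussian testing bound.

## 6. Discussion and Future Work

Optimal filters are an idealization, because they depend on the distribution of the problem. Theorem 4.2(a) shows that this dependence cannot be removed for free. Algorithm 1 is implementable, but we have run no experiments, and its advantage requires noise spread over many directions. We prove a sharp constant only in the convex case. We have not treated hosts whose analysis compares gradients at different points, such as long-step schedules.

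## 7. Conclusion

Minimizing the MSE of the gradient estimate suffices for minimax-optimal stochastic optimization, provided that the filter has enough memory. The optimizer can then keep its noise-free parameters. For convex problems, one moving average is too little memory, and two running sums are enough.

# Appendix

## A. Bias and Variance of Optimal Filters (Section 2 in main paper)

Smoothness gives $\|\nabla f(\theta_0)\|^2\le2L\Delta$. By induction, all iterates and gradients are square-integrable, and all $\delta_t$ are finite.

**Proof of Lemma 2.4.** Put $v_t=g_t-\hat g_t=\xi_t+e_t$. Since $\hat g_t$ is an orthogonal projection, $e_t\perp H_t$. Since $v_t\in H_t$,
$$\|v_t\|^2+\|e_t\|^2=\|v_t-e_t\|^2\le\sigma^2 .$$
This proves part 1.

The noise $\xi_t$ is orthogonal to every square-integrable $\mathcal G_{t-1}$-measurable vector. Hence
$$\langle e_t,U\rangle=\langle v_t,U\rangle,\qquad v_t\perp h\ \text{ for every $\mathcal G_{t-1}$-measurable } h\in H_t. \tag{3}$$

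For part 2, let $V_t=P_t-Q_t=\sum_{s\le t}a_sv_s$. By (3), $v_t\perp V_{t-1}$, so $\|V_T\|\le\sigma S_T$. Also $\sum_ta_t\langle e_t,U\rangle=\langle V_T,U\rangle$, and Cauchy–Schwarz applies.

For part 3, (3) gives $v_t\perp H_{t-1}$. Let $\pi_t$ be the projection onto $H_t$. Then $\langle v_t,U\rangle=\langle v_t,(\pi_t-\pi_{t-1})U\rangle$, and $\|(\pi_t-\pi_{t-1})U\|^2=R_{t-1}-R_t$. Apply Cauchy–Schwarz and sum, using $R_0=\|U\|^2$. ∎

For $\epsilon>0$, define the Huber function by $h_\epsilon(x)=Lx^2/2$ for $|x|\le\epsilon/L$ and $h_\epsilon(x)=\epsilon|x|-\epsilon^2/(2L)$ otherwise. It is convex, $L$-smooth and everywhere at least $\epsilon|x|-\epsilon^2/(2L)$.

**Proof of Theorem 2.5.** Let $u=(1,1)/\sqrt2$ and $u'=(1,-1)/\sqrt2$. With independent uniform signs $\zeta_t$, take
$$f(\theta)=h_\epsilon(u\cdot\theta),\qquad\theta_0=Du,\qquad\xi_t=\sigma\zeta_tu',\qquad\epsilon^3=\frac{(1-\omega)LD\sigma^2}{4T}.$$
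Here $\theta^*=0$, and the condition on $T$ says that $\epsilon/L\le D/2$.

We show by induction that $u\cdot\theta_t\ge D-tD/(2T)$ for $t\le T$. If this holds before step $t$, then $g_s=\epsilon u+\sigma\zeta_su'$ for all $s\le t$. An estimate $\sum_sw_sg_s$ with $W=\sum_sw_s$ then has MSE
$$\epsilon^2(1-W)^2+\sigma^2|w|^2 .$$
With element-wise gains, each coordinate minimizes half of this strictly convex function over the same subspace. Both coordinates therefore choose the same $w$, and the two cases coincide.

The weights $(w_s)_{s<t}$ are proportional to $\omega^{t-1-s}$, so $(\sum_{s<t}w_s)^2\le\frac{1+\omega}{1-\omega}\sum_{s<t}w_s^2$. Cauchy–Schwarz gives $W^2\le2|w|^2/(1-\omega)$. The identity $\langle\nabla_t,\hat g_t\rangle=\|\hat g_t\|^2$ now yields
$$\epsilon^2W\ge\sigma^2|w|^2\ge\tfrac12(1-\omega)\sigma^2W^2 .$$
Thus $0\le W\le2\epsilon^2/((1-\omega)\sigma^2)$. Step $t$ lowers $u\cdot\theta$ by $\alpha\epsilon W\le D/(2T)$, which completes the induction.

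Finally, $\delta_T\ge h_\epsilon(D/2)\ge\epsilon D/4$, and $4^{4/3}<7$. ∎

The same proof applies to the single tap $g_t$. On this problem, that filter is the idealized method of [3].

## B. Convergence Analysis in the Convex Case (Theorem 3.1 in main paper)

From now on, $U=\theta_0-\theta^*$ and $c_t=\langle e_t,U\rangle$. The next two lemmas hold for arbitrary square-integrable estimates $\hat g_t$.

**Lemma B.1.** *For convex $f$ and every $u$,*
$$f(\theta_t)-f(u)\le\frac{|y_t-u|^2-|\theta_t-u|^2}{2\alpha}+e_t\cdot(\theta_t-u). \tag{4}$$

*Proof.* Smoothness and convexity give
$$f(\theta_t)-f(u)\le\nabla_t\cdot(\theta_t-u)+\frac{|\theta_t-y_t|^2}{2\alpha}.$$
Substitute $\nabla_t=\hat g_t+e_t$ and use
$$2\alpha\,\hat g_t\cdot(\theta_t-u)=2(y_t-\theta_t)\cdot(\theta_t-u)=|y_t-u|^2-|\theta_t-u|^2-|\theta_t-y_t|^2.\qquad∎$$

**Lemma B.2.** *Let $f$ be convex, $z_t=\theta_0-Q_t$ and $\mathcal E_T=\sum_{t\le T}a_t\langle e_t,z_t-\theta^*\rangle$. Then*
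$$\text{GD:}\quad\alpha\sum_{t=1}^T\delta_t\le\frac{D^2}2+\mathcal E_T,\qquad\quad\text{NAG:}\quad\frac{\alpha(T+1)^2}4\,\delta_T\le\frac{D^2}2+\mathcal E_T .$$

*Proof.* For GD, $z_t=\theta_t$. Sum (4) with $u=\theta^*$.

For NAG, put $\tau_t=(t+1)/2$, so that $\beta_t=(\tau_{t-1}-1)/\tau_t$ for $t\ge2$. Induction gives
$$z_{t-1}=\theta_{t-1}+\tau_t(y_t-\theta_{t-1}),\qquad z_t=\theta_{t-1}+\tau_t(\theta_t-\theta_{t-1}). \tag{5}$$
Take $u=(1-1/\tau_t)\theta_{t-1}+\theta^*/\tau_t$. Then $y_t-u=(z_{t-1}-\theta^*)/\tau_t$ and $\theta_t-u=(z_t-\theta^*)/\tau_t$. Multiply (4) by $\alpha\tau_t^2$ and bound $f(u)$ by convexity:
$$\alpha\tau_t^2\delta_t-\alpha(\tau_t^2-\tau_t)\delta_{t-1}\le\tfrac12\|z_{t-1}-\theta^*\|^2-\tfrac12\|z_t-\theta^*\|^2+a_t\langle e_t,z_t-\theta^*\rangle .$$
Sum over $t$, using $\tau_1=1$ and $\tau_t^2-\tau_t\le\tau_{t-1}^2$. ∎

**Proof of Theorem 3.1(b).** We have $Q_t=Q_{t-1}+a_t\hat g_t\in H_t$. By (1) and Lemma 2.4, $\mathcal E_T\le\sigma DS_T$.

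For GD, $S_T=\alpha\sqrt T$. Since $\theta_t-\theta_{t-1}\in H_t$, (4) with $u=\theta_{t-1}$ shows that $\delta_t$ is nonincreasing. For NAG, $S_T\le\alpha(T+1)\sqrt T/2$. Lemma B.2 now gives both bounds. ∎

**Proof of Theorem 3.1(a).** Full memory gives $\theta_s-\theta_0\in H_t$ for all $s\le t$. Put
$$k_t=\frac{\|\theta_t-\theta_{t-1}\|^2}{2\alpha},\qquad X_t=\frac{\|\theta_t-\theta^*\|^2}{2\alpha}.$$
Apply (4) with $u=\theta_{t-1}$ and with $u=\theta^*$. In the second case, use the identity $|(1+\beta)a-\beta b|^2=(1+\beta)|a|^2-\beta|b|^2+\beta(1+\beta)|a-b|^2$. This gives
$$\delta_t+k_t\le\delta_{t-1}+\beta_t^2k_{t-1}, \tag{6}$$
$$\delta_t+X_t\le(1+\beta_t)X_{t-1}-\beta_tX_{t-2}+\beta_t(1+\beta_t)k_{t-1}+c_t. \tag{7}$$

Define
$$\Psi_t=t\delta_t+(t-1)k_t+X_t-\beta_tX_{t-1}.$$
Since $\beta_1=0$, (7) gives $\Psi_1\le X_0+c_1$. For $t\ge2$, add $t-1$ times (6) to (7):
$$\Psi_t\le(t-1)\delta_{t-1}+(t\beta_t^2+\beta_t)k_{t-1}+X_{t-1}-\beta_tX_{t-2}+c_t .$$
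The schedule satisfies $\beta_t\ge\beta_{t-1}$ and
$$t\beta_t^2+\beta_t\le(t-2)\,\frac{t^2-t+1}{(t+1)^2}\le t-2 .$$
Hence $\Psi_t\le\Psi_{t-1}+c_t$. By part 3 of Lemma 2.4 and Cauchy–Schwarz,
$$\Psi_T\le\frac{D^2}{2\alpha}+\sigma D\sqrt T .$$
Young's inequality gives $\beta_TX_{T-1}\le X_T+\frac{\beta_T}{1-\beta_T}k_T$, and $\frac{\beta_T}{1-\beta_T}\le T-1$. Therefore $\Psi_T\ge T\delta_T$. ∎

## C. Strongly Convex and Non-convex Cases (Theorems 3.2 and 3.3 in main paper)

**Proof of Theorem 3.2.**

*Step 1: the potential.* In this proof, put $z_t=\theta_{t-1}+(\theta_t-\theta_{t-1})/q$ and $w_t=(1-q)z_{t-1}+qy_t$. Then $z_0=\theta_0$ and $(1+q)y_t=\theta_{t-1}+qz_{t-1}$. It follows that
$$\theta_t=(1-q)\theta_{t-1}+qz_t,\qquad y_t=(1-q)\theta_{t-1}+qw_t,\qquad z_t=w_t-\frac\alpha q\,\hat g_t .$$
Let $\ell$ be the linearization of $f$ at $y_t$. For every $u$, smoothness gives
$$f(\theta_t)\le(1-q)\ell(\theta_{t-1})+q\,\ell(u)+q\,\nabla_t\cdot(z_t-u)+\frac\alpha2|\hat g_t|^2 .$$
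We have $\ell(\theta_{t-1})\le f(\theta_{t-1})$ and $\ell(u)\le f(u)-\frac\mu2|y_t-u|^2$. Moreover,
$$q\,\hat g_t\cdot(z_t-u)=\frac\mu2\left(|w_t-u|^2-|z_t-u|^2\right)-\frac\alpha2|\hat g_t|^2,$$
$$|w_t-u|^2\le(1-q)|z_{t-1}-u|^2+q|y_t-u|^2 .$$
Thus $\Phi_t(u)=\mathbb E[f(\theta_t)-f(u)]+\frac\mu2\|z_t-u\|^2$ satisfies, for every square-integrable random $u$,
$$\Phi_t(u)\le(1-q)\Phi_{t-1}(u)+q\langle e_t,z_t-u\rangle. \tag{8}$$
Write $\phi_t=\Phi_t(\theta^*)$. Strong convexity gives $\frac\mu2\|\theta_t-\theta^*\|^2\le\delta_t$. Since $\theta_t-\theta_0$ and $z_t-\theta_0$ lie in $H_t$, we obtain
$$\phi_t\le(1-q)\phi_{t-1}+qc_t,\qquad\phi_t\ge\mu R_t,\qquad\phi_0\le2\Delta .$$

*Step 2: the best iterate.* Let $\varepsilon=\min_{0\le t\le T}\phi_t$, and suppose that $\varepsilon>8\sigma^2/(\mu T)$. The inequality $\log x\le x-1$ gives
$$\log\frac{\phi_T}{\phi_0}\le-qT+q\sum_{t=1}^T\frac{c_t}{\phi_{t-1}} .$$
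The sequence $R_t$ is nonincreasing, so part 3 of Lemma 2.4 gives
$$\sum_{t=1}^T\frac{c_t^2}{\phi_{t-1}^2}\le\sigma^2\sum_{t=1}^T\frac{R_{t-1}-R_t}{\max\{\varepsilon,\mu R_{t-1}\}^2}\le\sigma^2\int_0^\infty\frac{dR}{\max\{\varepsilon,\mu R\}^2}=\frac{2\sigma^2}{\mu\varepsilon}<\frac T4 .$$
By Cauchy–Schwarz, $\sum_tc_t/\phi_{t-1}\le T/2$, so $\phi_T\le\phi_0e^{-qT/2}$. In all cases, therefore,
$$\varepsilon\le\max\left\{2\Delta e^{-qT/2},\ \frac{8\sigma^2}{\mu T}\right\}.$$

*Step 3: the last iterate.* Choose the deterministic index $n\le T$ with $\phi_n=\varepsilon$. For $t>n$ we have $z_t-\theta_n\in H_t$, so the last term of (8) vanishes at $u=\theta_n$. Hence
$$\delta_T-\delta_n\le\Phi_T(\theta_n)\le\frac\mu2\|z_n-\theta_n\|^2\le\mu\|z_n-\theta^*\|^2+2\delta_n .$$
This gives $\delta_T\le3\varepsilon$. ∎

**Proof of Theorem 3.3.** Since $\langle\nabla_t,\hat g_t\rangle=\|\hat g_t\|^2$, smoothness gives $\delta_t\le\delta_{t-1}-\frac\alpha2\|\hat g_t\|^2$. Thus $\sum_t\|\hat g_t\|^2\le2\Delta/\alpha$. Unbiasedness, $e_t\perp g_t$ and part 1 of Lemma 2.4 give
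$$\|\hat g_t\|^2+\|e_t\|^2=\|\nabla_t\|^2=\langle\nabla_t,g_t\rangle=\langle\hat g_t,g_t\rangle\le\|\hat g_t\|^2+\sigma\|\hat g_t\| .$$
Average over $t$ and apply Cauchy–Schwarz. ∎

## D. The Cross-Projection Filter (Theorem 3.4 in main paper)

Let $\xi_t'=g_t'-\nabla_t$, and let the past include both samples of each earlier step. The range of $\Pi_t$ contains $g_t$, $Q_t$ and $V_{t-1}=P_{t-1}-Q_{t-1}$. We bound the two terms of (1), with $z_t=\theta_0-Q_t$.

*Bounding the first term.* We have $\Pi_te_t=-\Pi_t\xi_t'$, so
$$e_t\cdot(z_t-\theta_0)=\Pi_t\xi_t'\cdot\left(Q_{t-1}+a_t\Pi_t\nabla_t\right)+a_t|\Pi_t\xi_t'|^2 .$$
Condition on the past and on $g_t$. Then $\xi_t'$ is centered with covariance at most $\lambda I$, and $\Pi_t$ is a fixed projector of rank at most three. Hence $\langle e_t,z_t-\theta_0\rangle\le3\lambda a_t$.

*Bounding the second term.* The residual $v_t=g_t-\hat g_t=\Pi_t(\xi_t-\xi_t')$ satisfies $\|v_t\|^2\le2\sigma^2$ and
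$$\langle v_t,V_{t-1}\rangle=\langle\xi_t-\xi_t',V_{t-1}\rangle=0 .$$
Thus $\|V_T\|\le\sqrt2\,\sigma S_T$. Since $e_t=v_t-\xi_t$, we have $\sum_ta_t\langle e_t,U\rangle=\langle V_T,U\rangle$.

Together these give $\mathcal E_T\le\sqrt2\,\sigma DS_T+3\lambda S_T^2$. Insert this into Lemma B.2, with the bounds on $S_T$ from Appendix B. For GD, also apply Jensen's inequality to $\bar\theta_T$. ∎

## E. Lower Bounds and Extensions (Section 4 in main paper)

**Proof of Theorem 4.1.**

*Construction.* Let $\theta_0=0$, fix an integer $k\ge3$, and set
$$b=\frac D{\sqrt k},\qquad\gamma=\frac b{k^2},\qquad\rho=\frac\gamma{32D},\qquad p=\frac{k-k^{2/3}}T,\qquad\epsilon=\sigma\sqrt p .$$
Take $T$ so large that $p\le1$ and $\epsilon/L\le\gamma/4$. Let $u_1,\dots,u_k$ be a uniformly random orthonormal frame in $\mathbb R^d$. Define
$$\varphi_j(x)=\max\Big\{0,\ |x|-2D,\ \max_{i\le j}\,(b-i\gamma-u_i\cdot x)\Big\},\qquad f_j(\theta)=\min_x\Big\{\epsilon\varphi_j(x)+\frac L2|x-\theta|^2\Big\}.$$
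Each $f_j$ is the Moreau envelope of a nonnegative $\epsilon$-Lipschitz convex function, so it is nonnegative, convex and $L$-smooth. The unique minimizer $x$ lies within $\epsilon/L$ of $\theta$, and $\nabla f_j(\theta)=L(\theta-x)$. Also $\epsilon\varphi_j-\epsilon^2/(2L)\le f_j\le\epsilon\varphi_j$.

Take $f=f_k$. It vanishes at $\theta^*=b\sum_iu_i$, which has norm $D$. The oracle returns $B_t\nabla f(y_t)/p$, with independent Bernoulli$(p)$ variables $B_t$. Its variance is at most $\epsilon^2/p=\sigma^2$. By Chebyshev's inequality, $N=\sum_{t\le T}B_t$ is less than $k$ with probability at least $1-k^{-1/3}$.

*An auxiliary run.* Condition on the algorithm's seed and on $(B_t)$, with $N<k$. Consider the run in which the $j$-th query with $B_t=1$ is answered using $f_j$. Call these queries $x_1,\dots,x_N$, and call the output $x_{N+1}$.

The point $x_j$ depends only on $u_1,\dots,u_{j-1}$. For $i\ge j$, Markov's inequality therefore gives
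$$\Pr\big(|u_i\cdot x_j|>\rho|x_j|\big)\le\frac1{\rho^2(d-k)} .$$
For large $d$, none of these events occurs with probability at least $1-1/k$. Assume this from now on.

*The two runs agree.* Let $j\le N$, $i>j$ and $|x-x_j|\le\gamma/4$.

- If $|x_j|\le8D$, then $|u_i\cdot x|$ and $|u_j\cdot x|$ are at most $\gamma/2$. The $i$-th affine piece is then at most the $j$-th.
- If $|x_j|>8D$, the $i$-th piece is at most $D+|x_j|/2+\gamma/4\le|x|-2D$.

Thus $\varphi_k=\varphi_j$ on this ball. The ball contains both Moreau minimizers, so $\nabla f(x_j)=\nabla f_j(x_j)$. By induction, the true run equals the auxiliary run.

*The error.* If $|x_{N+1}|\le8D$, the $k$-th piece gives $\varphi_k(x_{N+1})\ge b-k\gamma-\gamma/4$. Otherwise $\varphi_k(x_{N+1})\ge6D$. In both cases $f(x_{N+1})\ge\epsilon b(1-2/k)$. The expected error is therefore at least
$$(1-k^{-1/3})^{3/2}\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)\frac{\sigma D}{\sqrt T}.$$
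Choose $k$ large in terms of $\eta$. ∎

**Proof of Theorem 4.2.** Let $\theta_0=0$.

(a) Put $p=1/(4T)$ and $\epsilon^2=\lambda/(16T)$. Let $f(x)=h_\epsilon(x)$ and $\tilde f(x)=h_\epsilon(x-\epsilon A)$. The oracle for $f$ returns
$$\tilde f'(x)+\frac Bp\big(f'(x)-\tilde f'(x)\big),$$
with a fresh Bernoulli$(p)$ variable $B$ for each sample. It is unbiased, with variance at most $4\epsilon^2/p=\lambda$.

With probability at least $1/2$, all $2T$ Bernoulli variables vanish. Conditionally on this event, the output $x$ has the law of the noise-free run on $\tilde f$, so its mean value of $\tilde f$ is at most $\epsilon^2A/2$. We have $f+\tilde f\ge\epsilon^2A-\epsilon^2/L$ everywhere, and $A\ge4/L$. The conditional mean of $f(x)$ is thus at least $\epsilon^2A/4$. Hence $\mathbb Ef(x)\ge\epsilon^2A/8=\lambda A/(128T)$.

(b) Use an independent copy of this problem in each coordinate. The noise covariance is diagonal with entries at most $\lambda$, and the $d$ errors add.

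(c) Let $f(\theta)=\frac\nu2|\theta-\theta^*|^2$ with $\nu=\sigma/(D\sqrt{2T})\le L$. Take $\theta^*$ uniform on $\{\pm D/\sqrt d\}^d$, and noise $\mathcal N(0,\sigma^2I/d)$. Wherever it is queried, a sample is equivalent to an observation of $\nu\theta^*$ plus noise.

After $2T$ samples, the normalized sufficient statistic for each coordinate is $\mathcal N(\pm1,1)$. Each sign is therefore missed with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. A miss costs at least $\nu D^2/(2d)$. The average error is at least $0.079\,\nu D^2\ge\sigma D/(18\sqrt T)$. ∎

**Proof of Proposition 4.3.** For $u\in C$, the projection satisfies $\alpha\hat g_t\cdot(\theta_t-u)\le(y_t-\theta_t)\cdot(\theta_t-u)$, so (4) still holds. Set $z_0=\theta_0$ and define $z_t$ by the second identity in (5). The first identity then follows from the definition of $y_t$, so the NAG part of Lemma B.2 also holds.

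Let $\mathcal F_t=\sigma(g_1,\dots,g_t)$. By induction, $\nabla_t$, $\hat g_t$ and $z_t$ are square-integrable. Since $z_t$ is $\mathcal F_t$-measurable, $\langle e_t,z_t-\theta_0\rangle=0$. Since $U$ is bounded, $\mathbb E[\xi_t\cdot U]=0$. Hence
$$\mathcal E_T\le D\,\mathbb E\Big|\sum_{t\le T}a_tv_t\Big|,\qquad v_t=g_t-\hat g_t=\mathbb E[\xi_t\mid\mathcal F_t].$$
The $v_t$ are martingale differences with $\mathbb E|v_t|^p\le\sigma^p$.

Burkholder's inequality [5] states that Hilbert-space martingale differences $d_t$ satisfy $\mathbb E|\sum d_t|^p\le K_p^p\,\mathbb E(\sum|d_t|^2)^{p/2}$ for $1<p<\infty$, with $K_p$ depending only on $p$. For $p\le2$, the right side is at most $K_p^p\sum\mathbb E|d_t|^p$. Thus $\mathcal E_T\le K_p\,\sigma D\,a_TT^{1/p}$, and Lemma B.2 gives the claim with $C_p=2K_p$. ∎
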